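# A Short Proof of Global Convergence for Riemannian Conjugate Gradient Methods with Inverse Retraction

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhu and Sato proved that the Fletcher–Reeves and Dai–Yuan conjugate gradient (CG) methods on a Riemannian manifold converge globally when an inverse retraction takes the place of vector transport. We obtain both results from one short argument. The size of a search direction is measured by its squared norm plus twice the rate at which the objective descends along it. The line search and the CG recurrence each give one inequality for this quantity, and convergence follows from substituting the first into the second. No sufficient descent estimate, lower bound on the direction norms, or comparison with a divergent series is needed. The proof also uses fewer hypotheses: the extra upper curvature bound in the Dai–Yuan theorem is removed, and the Fletcher–Reeves theorem holds for every infinite run with any curvature parameter below one.

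**Keywords:** Riemannian optimization, conjugate gradient method, inverse retraction, Wolfe conditions, global convergence

## 1 Introduction

Let $f$ be a smooth function on a Riemannian manifold $\mathcal M$. CG methods are among the standard first-order tools for the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in\mathcal M, \tag{1}$$

whose theory and applications are described in [1]. Such a method is called globally convergent if its iterates satisfy

$$\liminf_{k\to\infty}\|\nabla f(x_k)\|_{x_k}=0. \tag{2}$$

In Euclidean spaces with inexact line searches, (2) was proved for the Fletcher–Reeves method [7] by Al-Baali [2], and for the Dai–Yuan method in [5]. These proofs were carried over to methods with vector transport in [11, 12, 14]. Zhu and Sato [15] replaced vector transport by an inverse retraction. Their main result [15, Theorems 4 and 5] is that (2) still holds for both methods. Sato [13] later placed these algorithms in a common framework; see [9] for a recent adaptation of the Riemannian theory.

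The proof in [15] has three stages. First, a version of Zoutendijk's theorem shows that a certain series converges, provided the search directions are not too short relative to the gradients. Second, a sufficient descent lemma verifies this proviso for each method. Third, again for each method, a growth estimate for the directions shows that the series would dominate the harmonic series if (2) failed. The proviso is caused by the error of the inverse retraction, which contains a term quadratic in the step length. It is retained in [13].

Our aim is to prove the same theorems more simply. For a search direction $\xi$ and gradient $g$, we replace $\|\xi\|^2$ by $\|\xi\|^2-2\langle g,\xi\rangle$. The added term absorbs the quadratic error, so the proviso disappears. We then insert the line search estimate directly into the CG recurrence. If (2) fails, this shows that the normalized directions are bounded, and each of the two CG formulae gives an immediate contradiction.

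Several ingredients come from earlier work. The estimate that opens Lemma 1 is the usual first step toward Zoutendijk's theorem, as in [15], and the completion of a square comes from [5]. Writing the CG parameter as a ratio $\phi_{k+1}/\phi_k$ to treat both methods together is due to Dai and Yuan [6] (see also [8]). Our Theorem 1 is a Riemannian counterpart of their criterion, which rests on Zoutendijk's condition. Euclidean convergence without sufficient descent, using a relation between consecutive iterations like (14) below, goes back to [3, 4]. Finally, Lucambio Pérez and Prudente [10, Theorem 4.3] use a ratio bound and a convergent product built from the decreases of the objective in vector optimization. There the product gives a linear growth estimate, which is followed by sufficient descent, Zoutendijk's condition, and the harmonic series. Our proof invokes none of these results.

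Section 2 fixes notation, and Section 3 recalls the algorithm. The complete proof is in Section 4. Section 5 compares it with the earlier argument, and Section 6 concludes.

## 2 Notation and preliminaries

### 2.1 Notation

We write $T_x\mathcal M$ for the tangent space at $x$ and $\nabla f$ for the Riemannian gradient. The base point is omitted from the metric $\langle\cdot,\cdot\rangle$ and its norm $\|\cdot\|$. For a function on the inner product space $T_x\mathcal M$, the symbol $\nabla^2$ stands for the ordinary Hessian, measured in the operator norm.

### 2.2 Preliminaries

Only one geometric notion is needed.

**Definition 1** [1] *A smooth map $R:T\mathcal M\to\mathcal M$ is a retraction if each restriction $R_x=R|_{T_x\mathcal M}$ satisfies $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$.*

Each $R_x$ is invertible near $0$ by the inverse function theorem. The map $R_x^{-1}$ is called an inverse retraction.

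## 3 RCG with inverse retraction

We recall Algorithm 1 of [15]. Fix two retractions $R^{\rm fw}$ and $R^{\rm bw}$. For iterates $x_k$ and directions $\xi_k\in T_{x_k}\mathcal M$, write

$$g_k=\nabla f(x_k),\qquad d_k=-\langle g_k,\xi_k\rangle,\qquad \Delta_k=f(x_k)-f(x_{k+1}).$$

Starting from $x_0\in\mathcal M$ and $\xi_0=-g_0$, the method chooses step lengths $\alpha_k>0$ and sets

$$x_{k+1}=R^{\rm fw}_{x_k}(\alpha_k\xi_k),\qquad \eta_k=-\alpha_k^{-1}\big(R^{\rm bw}_{x_{k+1}}\big)^{-1}(x_k), \tag{3}$$

$$\xi_{k+1}=-g_{k+1}+\beta_ks_k\eta_k. \tag{4}$$

Here $s_k=\min\{1,\|\xi_k\|/\|\eta_k\|\}$, read as $1$ if $\eta_k=0$. Thus

$$0\le s_k\le1,\qquad \|s_k\eta_k\|\le\|\xi_k\|. \tag{5}$$

The Fletcher–Reeves and Dai–Yuan choices of $\beta_k$ are

$$\beta_k^{\rm FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_k^{\rm DY}=\frac{\|g_{k+1}\|^2}{d_k+s_k\langle g_{k+1},\eta_k\rangle}. \tag{6}$$

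Given $0<c_1<c_2<1$, the Wolfe conditions on $\alpha_k$ are

$$\Delta_k\ge c_1\alpha_kd_k, \tag{7}$$

$$\langle g_{k+1},\eta_k\rangle\ge-c_2d_k. \tag{8}$$

The strong Wolfe conditions consist of (7) and

$$|\langle g_{k+1},\eta_k\rangle|\le c_2d_k. \tag{9}$$

In [15], condition (8) is accompanied by the upper bound $\langle g_{k+1},\eta_k\rangle\le c_3d_k$ for a constant $c_3>c_2$. We do not impose this bound.

As in [15], the convergence theorems concern a sequence that the algorithm generates, so the step lengths and inverse retractions in (3) are given. The method stops if it reaches a stationary point. We therefore consider infinite runs with $g_k\ne0$ for every $k$, for which (2) is equivalent to $\inf_k\|g_k\|=0$.

For later use, the inner product of (4) with $-g_{k+1}$ is

$$d_{k+1}=\|g_{k+1}\|^2-\beta_ks_k\langle g_{k+1},\eta_k\rangle. \tag{10}$$

## 4 Global convergence

We work under Assumptions 1–4 of [15], in which $L_g$, $L_h$, and $C$ are positive constants independent of $k$.

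**Assumption 1** *The function $f$ is smooth, and $\inf_{\mathcal M}f>-\infty$.*

**Assumption 2** *For every $k$, $\|g_k\|\le L_g$.*

**Assumption 3** *For every $k$ and $t\in[0,\alpha_k]$, $\|\nabla^2(f\circ R^{\rm fw}_{x_k})(t\xi_k)\|\le L_h$.*

**Assumption 4** *For every $k$, $\|\eta_k-\mathrm DR^{\rm fw}_{x_k}(\alpha_k\xi_k)[\xi_k]\|\le C\alpha_k(1+\alpha_k)\|\xi_k\|^2$.*

### 4.1 A convergence criterion

We measure the size of the $k$th direction by

$$Q_k=\|\xi_k\|^2+2d_k. \tag{11}$$

The first inequality for $Q_k$ comes from the line search alone.

**Lemma 1** *Consider any iteration (3) with $d_k\ge0$ that satisfies (7), (8), and Assumptions 1–4. There is a constant $L>0$ such that, for all $k$,*

$$d_k^2\le L\Delta_kQ_k. \tag{12}$$

**Proof** The function $\psi(t)=f(R^{\rm fw}_{x_k}(t\xi_k))$ has $\psi'(0)=-d_k$ and $\psi'(\alpha_k)=\langle g_{k+1},\mathrm DR^{\rm fw}_{x_k}(\alpha_k\xi_k)[\xi_k]\rangle$. By Assumption 3, $\psi''\le L_h\|\xi_k\|^2$ on $[0,\alpha_k]$. Hence (8) and Assumptions 2 and 4 give

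$$\begin{aligned}-c_2d_k\le\langle g_{k+1},\eta_k\rangle&\le\psi'(\alpha_k)+CL_g\alpha_k(1+\alpha_k)\|\xi_k\|^2\\&\le-d_k+(L_h+CL_g)\alpha_k(1+\alpha_k)\|\xi_k\|^2.\end{aligned}$$

With $A=(L_h+CL_g)/(1-c_2)$, it follows that

$$(1-\alpha_k)d_k\le\frac{d_k}{1+\alpha_k}\le A\alpha_k\|\xi_k\|^2.$$

Thus $d_k\le\alpha_k(A\|\xi_k\|^2+d_k)\le(A+1)\alpha_kQ_k$. Multiplying by $d_k$ and using (7) yields (12) with $L=(A+1)/c_1$. □

We now substitute (12) into the CG recurrence.

**Theorem 1** *In the setting of Lemma 1, suppose that the directions obey (4) with $|\beta_k|\le\phi_{k+1}/\phi_k$ for some positive numbers $\phi_k$. If $\varepsilon=\inf_k\|g_k\|>0$, then $d_k/\phi_k\to0$.*

**Proof** Let $k\ge1$. By (4) and (5), $\|\xi_k+g_k\|^2\le\beta_{k-1}^2\|\xi_{k-1}\|^2\le\beta_{k-1}^2Q_{k-1}$. Using this, then $(2d_k/\|g_k\|-\|g_k\|)^2\ge0$, and finally (12), we obtain

$$\begin{aligned}Q_k&=\|\xi_k+g_k\|^2+4d_k-\|g_k\|^2\\&\le\beta_{k-1}^2Q_{k-1}+\frac{4d_k^2}{\|g_k\|^2}\\&\le\beta_{k-1}^2Q_{k-1}+M\Delta_kQ_k,\end{aligned} \tag{13}$$

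where $M=4L/\varepsilon^2$. The numbers $E_k=Q_k/\phi_k^2\ge0$ therefore satisfy

$$(1-M\Delta_k)E_k\le E_{k-1}.$$

The $\Delta_k$ are nonnegative by (7), and they are summable because $f$ is bounded below. Choose $K$ with $M\sum_{k>K}\Delta_k\le\frac12$. For every $n>K$,

$$E_K\ge E_n\prod_{k=K+1}^n(1-M\Delta_k)\ge E_n\Big(1-M\sum_{k=K+1}^n\Delta_k\Big)\ge\frac{E_n}{2}.$$

So $\{E_k\}$ is bounded, and (12) gives $(d_k/\phi_k)^2\le L\Delta_kE_k\to0$. □

### 4.2 Global convergence of the Fletcher–Reeves method

The next theorem contains [15, Theorem 4], which is the case $c_2<\frac12$.

**Theorem 2** *Under Assumptions 1–4, every infinite run of (3)–(4) with $\beta_k=\beta_k^{\rm FR}$ and the strong Wolfe conditions (7) and (9) satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof** Condition (9) implies both $d_k\ge0$ and (8). Take $\phi_k=\|g_k\|^2$, so that $\beta_k=\phi_{k+1}/\phi_k$. Dividing (10) by $\phi_{k+1}$ and using (5) and (9) gives

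$$\left|\frac{d_{k+1}}{\phi_{k+1}}-1\right|\le c_2\frac{d_k}{\phi_k}. \tag{14}$$

Hence $d_k/\phi_k$ cannot tend to $0$, and Theorem 1 forces $\inf_k\|g_k\|=0$. □

**Remark 1** If $c_2\le\frac12$, then (14) and $d_0/\phi_0=1$ give $0<d_k/\phi_k<2$ by induction. This is Al-Baali's argument [2] that every direction produced is a descent direction. If $c_2>\frac12$, the method may produce an ascent direction, for which no step satisfies (9). Theorem 2 makes no claim about a run that breaks down in this way.

### 4.3 Global convergence of the Dai–Yuan method

The next theorem contains [15, Theorem 5], which also assumes the upper bound involving $c_3$.

**Theorem 3** *Under Assumptions 1–4, every infinite run of (3)–(4) with $\beta_k=\beta_k^{\rm DY}$ and the Wolfe conditions (7) and (8) has $d_k>0$ for all $k$ and satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof** We have $d_0=\|g_0\|^2>0$. If $d_k>0$, then by (5) and (8) the denominator of $\beta_k^{\rm DY}$ is at least $(1-c_2)d_k>0$. Thus $\beta_k>0$, and (6) and (10) give $d_{k+1}=\beta_kd_k>0$. We may therefore take $\phi_k=d_k$ in Theorem 1. Since $d_k/\phi_k=1$ for all $k$, that theorem forces $\inf_k\|g_k\|=0$. □

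## 5 Comparison with the earlier argument

The proof is now complete. Table 1 shows what has become of each part of the original argument.

**Table 1** Steps of the two proofs

| Step in [15] | Counterpart here |
|---|---|
| Zoutendijk's theorem, using a quadratic inequality for $\alpha_k$ and a lower bound on the direction norms (Theorem 3) | Lemma 1, using a linear inequality and no such bound |
| Two-sided sufficient descent bounds for Fletcher–Reeves (Lemma 6) | Only the one-step relation (14) |
| Two-sided sufficient descent bounds for Dai–Yuan, using $c_3$ (Lemma 7) | Only the identity $d_{k+1}=\beta_kd_k$ |
| Two different growth estimates for the directions (Theorems 4 and 5) | One boundedness argument, from (13) |
| Two comparisons with the harmonic series (Theorems 4 and 5) | Not needed |

Although we did not use it, the version of Zoutendijk's theorem in [15, Theorem 3] also follows at once. It assumes $d_k>0$ and $\|g_k\|\le\mu\|\xi_k\|$ for a constant $\mu$. Then $Q_k\le(1+2\mu)\|\xi_k\|^2$ by the Cauchy–Schwarz inequality, and (12) gives

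$$\sum_{k=0}^\infty\frac{d_k^2}{\|\xi_k\|^2}\le(1+2\mu)L\sum_{k=0}^\infty\Delta_k<\infty. \tag{15}$$

One might hope to delete the hypothesis on $\mu$ from that theorem and then reuse the Euclidean arguments of [3, 4, 6]. The following example shows that the theorem would become false.

**Example 1** Let $\mathcal M=(0,\infty)$ with the Euclidean metric, and let $f(x)=x$. Choose a smooth $h:\mathbb R\to(0,\infty)$ with $h(t)=1+t$ for $t\ge-\frac34$, and set

$$R^{\rm fw}_x(v)=xh(v/x),\qquad R^{\rm bw}_x(v)=xe^{v/x}.$$

The sequences $x_k=2^{-k}$, $\xi_k=-4^{-k-1}$, and $\alpha_k=2^{k+1}$ satisfy (3) with $\eta_k=(\ln2)\xi_k$. Since $\Delta_k=\alpha_kd_k$, conditions (7) and (9) hold for $0<c_1<c_2=\ln2$.

Assumptions 1–3 hold because $f>0$, $g_k=1$, and $f\circ R^{\rm fw}_{x_k}$ is affine along each step. Assumption 4 holds with $C=1$ because its left-hand side is

$$|\eta_k-\xi_k|=(1-\ln2)4^{-k-1}\le\alpha_k^2\xi_k^2.$$

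Nevertheless, $d_k^2/\|\xi_k\|^2=1$ for every $k$, so the first series in (15) diverges. In particular, Lemma 1 is false with $\|\xi_k\|^2$ in place of $Q_k$.

## 6 Conclusions

Both convergence theorems of Zhu and Sato follow from the two inequalities (12) and (13) for $Q_k=\|\xi_k\|^2-2\langle g_k,\xi_k\rangle$. The argument shows in addition that the Dai–Yuan method with inverse retraction needs only the one-sided Wolfe conditions.

The formula for $\eta_k$ in (3) plays no role in Section 4. The same proof therefore applies to any vectors $\eta_k\in T_{x_{k+1}}\mathcal M$ satisfying Assumption 4, including the differentiated retractions of [12, 14] and the general transport maps analyzed in [13].
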